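# Off-Policy Estimation of the Entropy of Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation predicts how a new policy will behave from data gathered under an old one. The universal off-policy estimator (UnO) does this for any parameter of the return by plugging in an importance-weighted CDF. Entropy is one of its intended parameters, but entropy depends on the probabilities of individual returns, many of which may never appear in the data. We determine the minimax error of off-policy entropy estimation, up to universal constants, for *every* sample size, *every* number $k$ of possible returns, and *every* distribution of the importance ratio. We do the same for the distance to a reference distribution. As in the on-policy setting, unseen returns enter the cost through $k/\log k$. However, the usual effective sample size rule fails. When the ratio has second moment at most $V\ge2$, estimating entropy to accuracy $\epsilon$ takes $\Theta\big(V\epsilon^{-2}(k/\log k+\log^2(1/\epsilon))\big)$ trajectories.

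## 1 Introduction

Before deploying a policy, one often wants to know how predictable its outcomes are and how much they differ from current outcomes. Chandak et al. [1] proposed answering such questions by estimating the CDF of returns with importance sampling and evaluating the desired parameter on that estimate. They list entropy alongside the mean, variance, quantiles, and CVaR.

An accurate CDF does not guarantee an accurate entropy. With many possible returns, two distributions can have nearly equal CDFs and very different entropies. On-policy, the best estimators beat the plug-in estimator by inferring the contribution of unseen outcomes from the pattern of repeated ones. That inference uses integer counts, whereas off-policy observations carry weights that can span many orders of magnitude.

This leads to the question studied here: *How accurately can the entropy of returns be estimated off-policy, and which property of the importance ratios determines the answer?*

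**Prior Work:** Huang et al. [2, 3] give rates for the off-policy CDF and for risks that are Lipschitz in it. Entropy is not such a risk. For means, the effect of the ratios is well understood [4, 5], and the norm in (1) below expresses the trade-off found by Ma et al. [5]. Importance-weighted nearest-neighbor entropy estimates are used for exploration [6]. We know of no minimax result for off-policy entropy.

On-policy, Valiant and Valiant [7] showed that order $k/\log k$ samples are necessary and sufficient for constant accuracy. Wu and Yang [8] and Jiao et al. [9] found the minimax error $k/(n\log k)+(\log k)/\sqrt n$ for $n\gtrsim k/\log k$. Jiao, Han, and Weissman [10] treated the $\ell_1$ distance. These results concern the case in which every ratio equals one.

**Contributions:**

**A.** For entropy, we give **(A.1)** a model-free estimator, **(A.2)** a matching lower bound for every law of the importance ratio, and **(A.3)** a version of the estimator that needs no knowledge of that law.

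**B.** For the $\ell_1$ distance to a reference distribution, we give matching upper and lower bounds, again for every law of the ratio.

**C.** Under a second-moment bound, we obtain explicit rates. They show that the plug-in estimator can need a factor $\log k$ more data than necessary, and that dividing the sample size by the second moment understates the cost of entropy.

**Limitations:** **(1)** Trajectories are i.i.d., although the behavior policy may be redrawn at random in each episode. **(2)** The set of returns is finite and known. **(3)** The lower bounds are worst-case over problems with a given law of the ratio. **(4)** Constants are not optimized, and we report no experiments.

**Notation:** Let $\pi$ be the evaluation policy and $\beta$ the behavior policy. Trajectory $i$ has importance ratio $\rho_i=\prod_t\pi(A_t|O_t)/\beta(A_t|O_t)$ and return $G_i\in\mathcal X$, where $|\mathcal X|=k\ge2$. Let $p_x$ be the probability of return $x$ under $\pi$.

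**Assumption 1.** *The pairs $(\rho_i,G_i)_{i=1}^n$ are i.i.d., and $p_x=\mathbb E[\rho\mathbf 1_{\{G=x\}}]$ for all $x$.*

The identity holds whenever $\beta$ covers $\pi$, including under partial observability [1]. The parameters of interest are
$$\mathcal H(p)=-\sum_xp_x\log p_x,\qquad D_q(p)=\sum_x|p_x-q_x|,$$
where $q$ is a known distribution.

Let $Q$ be the law of $\rho$. A *problem* is a joint law of $(\rho,G)$ with first marginal $Q$. For a parameter $\psi$, define
$$\mathcal R(\psi)=\inf_{\hat\psi}\ \sup_{\text{problems}}\mathbb E|\hat\psi-\psi(p)|.$$
Every problem is realized by a one-step domain with $\beta=Q$ and $\pi(\mathrm da)=a\,Q(\mathrm da)$. Our lower bounds therefore hold even when both policies are known and whole trajectories are observed.

We write $L=\log(ek)$ and $\log_+=\max(\log,0)$. The symbols $\lesssim$ and $\asymp$ hide universal constants. For $s>0$, let
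$$\|Z\|_{(s)}=\inf_{Z=Z_1+Z_2}\Big\{\sqrt{\mathbb EZ_1^2/s}+\mathbb E|Z_2|\Big\}=\sup\big\{\mathbb E[|Z|h]:0\le h\le1,\ s\,\mathbb Eh^2\le1\big\}.\tag{1}$$
The equality is the duality between $L^2+L^1$ and $L^2\cap L^\infty$. This norm is monotone in $|Z|$, and it changes by at most a constant factor when $s$ does. The average of $n$ copies of $Z$ has mean absolute error at most $2\|Z\|_{(n)}$.

## 2 Idea Summary

Keeping each trajectory with probability $(\rho\wedge M)/M$ produces integer counts. These counts describe the truncated masses $a_x=\mathbb E[(\rho\wedge M)\mathbf 1_{\{G=x\}}]$. Estimating the entropy of $a$ is not enough, because each unit of discarded mass can change the entropy by $\log k$.

We use the counts only to build a score that estimates $\log(1/a_x)$. We then average that score over fresh trajectories with their *full* weights. This estimates a cross-entropy, which differs from $\mathcal H(p)$ by $\sum_xp_x\log(p_x/a_x)$. By the log-sum inequality, that difference is at most $\mathbb E[\rho\log_+(\rho/M)]$, however the weights and returns are related.

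For the distance, we keep the weights and estimate $e^{\mathrm itp_x}$ by analytic continuation. One complex parameter handles weights of all sizes together, so nothing is lost when many scales are present.

## 3 An Off-Policy Estimator for Entropy

Fix $M>0$ and let $m=n/(4M)$. Draw a $\mathrm{Poisson}(n/4)$ number of trajectories from the first $\lfloor n/2\rfloor$, and output $0$ if there are too few. Keep each with probability $(\rho_i\wedge M)/M$. Let $N_x$ count the kept trajectories with return $x$.

With $\gamma_0$ denoting Euler's constant and $\omega=\sqrt{L/2}$, define
$$g(j)=\log m+\gamma_0-\sum_{l=1}^j\frac1l,\qquad \Psi(\lambda)=\int_{1/L}^\infty\frac{e^{-t}}{\lambda+t}\left(1-\frac{\cos(\omega\sqrt\lambda)}{\cosh(\omega\sqrt t)}\right)\mathrm dt,\qquad c(j)=\Psi^{(j)}(0).$$
Here $g$ is a digamma score of the kind used by Grassberger [11]. The correction $c$ accounts for rare returns, as polynomial approximation does in [8, 9]. Let $I$ index the last $\lceil n/2\rceil$ trajectories. The estimator is
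$$\hat{\mathcal H}_M=\frac1{|I|}\sum_{i\in I}\Big[\rho_i\,g(N_{G_i})+(\rho_i\wedge ML)\,c(N_{G_i})\Big]+\frac1m\sum_xN_x-1,$$
clipped to $[0,\log k]$. Its error is described by
$$K(M)=\mathbb E\Big[\rho\log_+\frac{\rho\wedge n}{M}\Big],\qquad J(M)=\frac{kM}{nL}+K(M),$$
$$A=\inf_{M>0}J(M),\qquad B=\sup_{\text{problems}}\big\|\rho\log(e/p_G)\big\|_{(n)}.$$

**Theorem 1.** *Under Assumption 1, $\mathbb E|\hat{\mathcal H}_M-\mathcal H(p)|\lesssim J(M)+B$ for every $M>0$.*

With the best $M$, no estimator improves on this by more than a constant factor. All proofs are in Appendix A.

**Theorem 2.** *For every $n\ge1$, $k\ge2$, and $Q$,*
$$\mathcal R(\mathcal H)\asymp A+B.$$

**Remark 1.** The term $A$ is the cost of unseen returns. The term $B$ is the cost of averaging the surprisal, and it satisfies
$$L/\sqrt n\le L\|\rho\|_{(n)}\le B\le\|\rho\|_{(n)}\log\big(ek/\|\rho\|_{(n)}\big).\tag{2}$$
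Thus $B\asymp L\|\rho\|_{(n)}$ whenever $1/\|\rho\|_{(n)}$ is at most a fixed power of $k$. When $\rho\equiv1$ and $n\ge k/L$, we have $A=k/(nL)$ and $B\asymp L/\sqrt n$, which recovers the on-policy rate.

The best $M$ depends on $Q$, but it can be chosen from the data because $\mathbb E\rho=1$ is known.

**Theorem 3.** *For $\delta\in(0,1/2)$, there is an estimator that uses $O(n\log(1/\delta))$ trajectories and no knowledge of $Q$, and whose error is $O(A+B)$ with probability at least $1-\delta$.*

## 4 Distance to a Reference Distribution

Take any $\epsilon\ge\|\rho\|_{(nL/k)}$, and set $M=\epsilon nL/k$ and $\Omega=k/\epsilon$. Draw a $\mathrm{Poisson}(n/2)$ number of trajectories, and output $0$ if there are too few. Give them weights $w_i=2(\rho_i\wedge M)/n$, and let $\hat a_x=\sum_{i:G_i=x}w_i$.

For $t\le t_1:=\Omega e^{-L/16}$, let $Y_{x,t}=e^{\mathrm it\hat a_x}$. For $t_1<t<\Omega$, let $\theta_t=(8/L)\log(\Omega/t)\in(0,1/2)$. Let $\varpi_t$ be harmonic measure, seen from $\theta_t$, on the boundary of the strip $\theta_t/2<\operatorname{Re}z<1/2$. Define
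$$Y_{x,t}=\int_{\operatorname{Re}z=1/2}e^{L(z-\theta_t)/2}\prod_{i:G_i=x}\Big(1+\frac{\mathrm itw_i}{1-\mathrm iztw_i}\Big)\,\varpi_t(\mathrm dz).$$
The estimator, clipped to $[0,2]$, is
$$\hat D=\frac2\pi\sum_x\int_0^\Omega\frac{1-\operatorname{Re}(e^{-\mathrm itq_x}Y_{x,t})}{t^2}\,\mathrm dt.$$

**Theorem 4.** *Under Assumption 1, $\mathbb E|\hat D-D_q(p)|\lesssim\epsilon$ for every $q$. For uniform $q$ and every $n$, $k$, and $Q$,*
$$\mathcal R(D_q)\asymp\|\rho\|_{(nL/k)}.$$

**Remark 2.** The right side is the importance-sampling error bound for a single bounded mean when only $nL/k$ trajectories are available.

## 5 Ratios with a Bounded Second Moment

A common rule treats $n$ weighted trajectories as $n/\mathbb E\rho^2$ on-policy ones. Theorems 2 and 4 let us test this rule.

**Theorem 5.** *Let $V\ge2$ and $n\ge Vk/L$. With suprema over all $Q$ such that $\mathbb E\rho^2\le V$, and with $q$ uniform,*
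$$\sup_Q\mathcal R(\mathcal H)\asymp\sqrt{\frac Vn}\left(\sqrt{\frac kL}+\log\frac{en}V\right),\qquad\sup_Q\mathcal R(D_q)\asymp\sqrt{\frac{Vk}{nL}}.$$
*Both rates are attained knowing only $V$. If $k\ge3$ and $n\ge Vk$, the plug-in estimator $\mathcal H(\hat p)$, with $\hat p_x=\frac1n\sum_i\rho_i\mathbf 1_{\{G_i=x\}}$, has worst-case error $\gtrsim\sqrt{Vk/n}$.*

**Remark 3.** The rule is correct for the distance, but it fails for entropy in two ways. It predicts that unseen returns cost $Vk/(nL)$, whereas the true cost is the *square root* of this. It also misses the factor $\log(en/V)$, which is present even with two possible returns.

## 6 Conclusion

The off-policy cost of unseen returns is a truncated relative entropy, $K(M)$, balanced against $kM/(n\log k)$. Together with the cost of averaging the surprisal, this gives the minimax error for entropy under every law of the importance ratio. The distance to a reference is governed by a different functional of the same law. Continuous returns, and confidence intervals with practical constants, remain open.

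## References

[1] Y. Chandak, S. Niekum, B. C. da Silva, E. Learned-Miller, E. Brunskill, P. S. Thomas. Universal off-policy evaluation. *NeurIPS*, 2021.

[2] A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. *NeurIPS*, 2021.

[3] A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. *AISTATS*, 2022.

[4] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[5] C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.

[6] M. Mutti, L. Pratissoli, M. Restelli. Task-agnostic exploration via policy gradient of a non-parametric state entropy estimate. *AAAI*, 2021.

[7] G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.

[8] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

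[9] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[10] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[11] P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

[12] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[14] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

## A Proofs for Theoretical Results

### A.1 Bounds on $B$

Taking $h=n^{-1/2}$ in (1) gives the first inequality in (2). Taking $G$ uniform and independent of $\rho$ gives the second.

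For the third, let $h$ be feasible in (1) with $s=n$, and let $u_x=\mathbb E[\rho h\mathbf 1_{\{G=x\}}]\le p_x$. Then $u=\sum_xu_x\le\|\rho\|_{(n)}\le1$. Jensen's inequality gives $\sum_xu_x\log(e/p_x)\le u\log(ek/u)$, which increases in $u$.

We also use the following bound. If $E$ is a set of ratios with $Q(E)\le1/n$, and $t=\mathbb E[\rho\mathbf 1_E]$, then
$$B\ge t\log(e/t).\tag{3}$$
To see this, let one return occur exactly on $E$, and take $h=\mathbf 1_E$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $N\sim\mathrm{Poisson}(\lambda)$. Then:*

*(a) $|c(j)|\le e^{L/4}/(j+1)$ for all $j$, and $|\mathbb Ec(N)|\lesssim\log L$.*

*(b) $\big|\mathbb E[g(N)+c(N)]-\log\frac m{\lambda+1/L}\big|\le\frac{10}{1+L\lambda}$ and $\big|\mathbb Eg(N)-\log\frac m{\lambda+1}\big|\le1$.*

*(c) $\operatorname{Var}g(N)\le1$ and $\operatorname{Var}(\lambda g(N)+N)\le4$.*

*Proof.* Expanding both power series,
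$$\frac{\cosh(\omega\sqrt t)-\cos(\omega\sqrt\lambda)}{t+\lambda}=\sum_{j\ge0}(-\lambda)^j\sum_{l\ge0}\frac{\omega^{2j+2+2l}\,t^l}{(2j+2+2l)!}.$$
The inner sum is at most $\omega^{2j+2}\cosh(\omega\sqrt t)/(2j+2)!$, so $\Psi$ is entire. Since $(2j+2)!\ge2^{j+1}((j+1)!)^2$,
$$|c(j)|\le\frac{j!\,\omega^{2j+2}}{(2j+2)!}\le\frac{(L/4)^{j+1}}{(j+1)\,(j+1)!}\le\frac{e^{L/4}}{j+1}.$$

Let $E_1(y)=\int_y^\infty e^{-t}\,\mathrm dt/t$. As $\mathbb Ec(N)=e^{-\lambda}\Psi(\lambda)$,
$$|\mathbb Ec(N)-E_1(\lambda+1/L)|\le\frac1{\lambda+1/L}\int_0^\infty2e^{-\omega\sqrt t}\,\mathrm dt=\frac8{1+L\lambda}.$$
Together with $E_1(1/L)\le1+\log L$ and $\log L\ge1/2$, this proves (a).

Let $\mathrm{Ein}(\lambda)=\mathbb E\sum_{l\le N}1/l$. Its derivative is
$$\mathbb E\frac1{N+1}=\frac{1-e^{-\lambda}}\lambda\in\Big[\frac1{1+\lambda},\frac2{1+\lambda}\Big],$$
and it satisfies the classical identity $\mathrm{Ein}(y)=\log y+\gamma_0+E_1(y)$. Hence $0\le\mathrm{Ein}(\lambda+1/L)-\mathrm{Ein}(\lambda)\le2/(1+L\lambda)$. Also, $\mathrm{Ein}(\lambda)-\log(1+\lambda)$ increases from $0$ to $\gamma_0$. These facts give (b).

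For (c), use the Poisson Poincaré inequality $\operatorname{Var}f(N)\le\lambda\mathbb E(f(N+1)-f(N))^2$. It gives $\operatorname{Var}g(N)\le\lambda\mathbb E(N+1)^{-2}\le1$. Using $\lambda\mathbb Ef(N+1)=\mathbb E[Nf(N)]$, it bounds the second variance by
$$\mathbb E\Big[\frac{(N-\lambda)^2}N\mathbf 1_{\{N\ge1\}}\Big]\le2\,\mathbb E\frac{(N-\lambda)^2}{N+1}=2(\lambda+1)\Big((\lambda+1)\frac{1-e^{-\lambda}}\lambda-1\Big)\le4.\qquad\square$$

*Proof of Theorem 1.* Write $J=J(M)$ and $K=K(M)$. If $M>n/(4L)$, then $J\ge k/(4L^2)\gtrsim\log k$, and clipping suffices. So assume $M\le n/(4L)$, which gives $m\ge L$.

The Poisson draw exceeds $n/2$ with probability at most $4/n$. This costs at most $4L/n\le4B$. We may therefore analyze the unclipped estimator with an unlimited first sample. The $N_x$ are then independent Poisson variables with means $\lambda_x=ma_x$. Returns with $p_x=0$ can be ignored.

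Put $\tau=1/(mL)$, $b_x=p_x-a_x$, and $p'_x=\mathbb E[(\rho\wedge ML)\mathbf 1_{\{G=x\}}]$. From $\rho\log(\rho/M)\ge\rho-M$ and $n/M\ge4L$,
$$k\tau\le4J,\qquad\sum_xb_x\le K,\qquad\sum_x(p_x-p_x')\le\frac K{\log L},\qquad p'_x\le La_x.\tag{4}$$

**Part 1 (Bias).** Let $\tilde\rho=\max(\rho\wedge M,\tau\rho)$ and $\tilde a_x=\mathbb E[\tilde\rho\mathbf 1_{\{G=x\}}]$. Then $\tilde a_x\le\min(p_x,a_x+\tau)$. The log-sum inequality and $1/\tau\le(n/M)^2$ give
$$\sum_xp_x\log_+\frac{p_x}{a_x+\tau}\le\sum_xp_x\log\frac{p_x}{\tilde a_x}\le\mathbb E\Big[\rho\log\frac\rho{\tilde\rho}\Big]\le2K.\tag{5}$$
In the other direction, $\sum_xp_x\log\frac{p_x}{a_x+\tau}\ge\sum_x(p_x-a_x-\tau)\ge-k\tau$. Thus $\sum_xp_x\log\frac1{a_x+\tau}=\mathcal H(p)+O(J)$. Now
$$\mathbb E\hat{\mathcal H}_M=\sum_xp_x\mathbb E[g(N_x)+c(N_x)]-\sum_x(p_x-p_x')\mathbb Ec(N_x)-\sum_xb_x.$$
The last two sums are $O(J)$ by Lemma 1(a) and (4). By Lemma 1(b), the first differs from $\sum_xp_x\log\frac1{a_x+\tau}$ by at most
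$$10\sum_x\frac{p_x\tau}{a_x+\tau}\le10\Big(k\tau+\sum_xb_x\Big)\lesssim J.$$

**Part 2 (Noise in the counts).** We have
$$\mathbb E[\hat{\mathcal H}_M\mid N]=\sum_xb_xg(N_x)+\frac1m\sum_x\big(\lambda_xg(N_x)+N_x\big)+\sum_xp'_xc(N_x)-1.$$
Let $R=Le^{L/4}\sqrt k/m$, and note that $R\lesssim k/(mL)\le4J$. By Lemma 1, (4), and $\mathbb E(N_x+1)^{-2}\le2/\lambda_x^2$, the three sums have standard deviations at most $K$, $2\sqrt k/m$, and $\sqrt2R$. Each is $O(J)$.

**Part 3 (Noise in the average).** Let $Z=\rho g(N_G)+(\rho\wedge ML)c(N_G)$ for a fresh trajectory. Conditioning on $N$ and applying Jensen's inequality shows that
$$\mathbb E\big|\hat{\mathcal H}_M-\mathbb E[\hat{\mathcal H}_M\mid N]\big|\lesssim\|Z\|_{(n)},$$
where the norm uses the joint law of $(\rho,G,N)$. With $\bar g_x=\mathbb Eg(N_x)$, we split $Z$ into three terms.

- Lemma 1(b) and $\tau\le1/m\le1$ give $|\bar g_x|\le2\log(e/p_x)+\log_+\frac{p_x}{a_x+\tau}$. By (5), $\|\rho\bar g_G\|_{(n)}\le2B+2K$.
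- The variable $\xi=g(N_G)-\bar g_G$ has $\mathbb E[\xi^2\mid\rho,G]\le1$. Hence $\|\rho\xi\|_{(n)}\le\|\rho\|_{(n)}\le B$.
- The term $(\rho\wedge ML)c(N_G)$ has second moment at most $ML\sum_xp'_xe^{L/2}/\lambda_x\le nR^2$. Its norm is therefore at most $R$.

Adding the three parts proves the theorem. $\square$

### A.3 Tools for the lower bounds

We compare two priors that the data cannot distinguish, following [7, 8, 13].

**Lemma 2.** *There are symmetric integer random variables $U^0,U^1$, with equal variances and finite fourth moments, such that:*

*(a) $\mathbb E|U^1|>\mathbb E|U^0|$.*

*(b) $\mathbb E\log(1+r(U^1)^2)-\mathbb E\log(1+r(U^0)^2)\gtrsim\log(er)$ for all $r\ge1$.*

*(c) If $F$ is entire and $|F(z)|\le e^{\alpha(\operatorname{Im}z)^2}$ with $0<\alpha\le1$, then $|\mathbb EF(U^1)-\mathbb EF(U^0)|\lesssim e^{-1/(2\alpha)}$.*

*Proof.* The function $\kappa(z)=\big(\frac{\sin(\pi z/12)}{\pi z/12}\big)^6$ is the characteristic function of a continuous density supported on $[-\pi/2,\pi/2]$. Hence
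$$\sigma(\xi)=\sum_{j\in\mathbb Z}(-1)^j\kappa(j)\cos(j\xi)$$
is nonnegative, vanishes on $[-\pi/2,\pi/2]$, and has integral $2\pi$ over each period.

Give $U^0$ and $U^1$ probabilities proportional to $\kappa$ on the even and odd integers, respectively. Since $\sigma(0)=\sigma''(0)=0$, they have the same normalizing constant and the same variance. Moreover, $\mathbb E\cos(\xi U^0)-\mathbb E\cos(\xi U^1)$ is a positive multiple of $\sigma(\xi)$. Now use
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos(y\xi)}{\xi^2}\,\mathrm d\xi,\qquad\log(1+ry^2)=2\int_0^\infty\frac{1-\cos(y\xi)}\xi e^{-\xi/\sqrt r}\,\mathrm d\xi.\tag{6}$$
The first identity gives (a). The second, integrated period by period, shows that the difference in (b) is $\gtrsim\sum_{l\ge1}e^{-2\pi l/\sqrt r}/l\gtrsim\log(er)$.

For (c), the residue theorem writes $\sum_j(-1)^j\kappa(j)F(j)$ as the integral of $\kappa(z)F(z)/(2\mathrm i\sin\pi z)$ along the lines $\operatorname{Im}z=\pm y$. For $y\ge1$, the integrand is $O(|z|^{-6}e^{\alpha y^2-\pi y/2})$. Take $y=1/\alpha$. $\square$

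Both priors will have the following form. Some returns are *active*, and the others form a nonempty *sink*. Draw independent functions $f_x\ge0$ for the active returns, and let $f=\sum_xf_x$. If $\sup f\le1$, set $\Pr(G=x\mid\rho)=f_x(\rho)$ and spread the remaining probability evenly over the sink. Otherwise, use any fixed problem.

Let $d_x$ be the total variation distance between the two prior mixtures of the Poisson process with intensity $20nf_x\,\mathrm dQ$.

**Lemma 3.** *There is a universal $c_0>0$ with the following property. Suppose the prior mean $\bar f$ of $f$ is the same under both priors and is at most $3/4$. Let $\psi_0,\psi_1$ be numbers with $|\psi_0-\psi_1|=\Gamma$. If, under each prior $i\in\{0,1\}$, the quantities*
$$\Pr(\sup f>1),\qquad n\!\int\!\operatorname{Var}(f)\,\mathrm dQ,\qquad\sum_xd_x,\qquad\Pr(|\psi(p)-\psi_i|>\Gamma/4)$$
*are at most $c_0$, then $\mathcal R(\psi)\gtrsim\Gamma$.*

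*Proof.* Observe $\mathrm{Poisson}(20n)$ trajectories. There are at least $n$ with probability at least $0.94$. Given the problem, the ratios seen at the active returns and at the sink form independent Poisson processes.

For Poisson processes with intensities $\lambda$ and $\lambda'$, the Hellinger bound gives $\mathrm{TV}^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2\le\int(\lambda-\lambda')^2/\lambda'$. Replacing the sink intensity by $20n(1-\bar f)\,\mathrm dQ$ thus changes each mixture by at most $c_0+\sqrt{80c_0}$, counting the event $\sup f>1$.

After this replacement, the mixtures are product measures at distance at most $\sum_xd_x$. For small $c_0$, the two error probabilities of any test between the priors therefore sum to at least $0.9$. Apply this to the test that picks the $\psi_i$ nearest to $\hat\psi$. Under one of the priors, $|\hat\psi-\psi(p)|\ge\Gamma/4$ with probability at least $1/4$. $\square$

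### A.4 Proof of Theorem 2

Theorem 1 gives the upper bound. We prove the lower bound in four parts.

**Part 1 (The term $B$).** Fix a problem, let $\ell=\log(e/p_G)$, and take $h=h(\rho,G)\in[0,1]$ with $n\mathbb Eh^2\le1$. Since $k\ge2$, some return $x_0$ satisfies $\mathbb E[\rho h\ell\mathbf 1_{\{G\ne x_0\}}]\ge\frac12\mathbb E[\rho h\ell]$.

For $t\in[0,1]$, define a new problem by keeping $G$ with probability $(1+th)/8$ and otherwise replacing it by $x_0$. Its masses satisfy $p^t_{x_0}\ge3/4$, and $p^t_x\le p_x/4$ for $x\ne x_0$. Therefore
$$\frac{\mathrm d}{\mathrm dt}\mathcal H(p^t)=\frac18\sum_{x\ne x_0}\mathbb E[\rho h\mathbf 1_{\{G=x\}}]\log\frac{p^t_{x_0}}{p^t_x}\ge\frac1{16}\mathbb E[\rho h\ell].$$
The $\chi^2$ divergence of problem $t=1$ from problem $t=0$ is at most $\mathbb Eh^2/7\le1/(7n)$. Le Cam's two-point bound and (1) give $\mathcal R(\mathcal H)\gtrsim B$.

**Part 2 (Reducing the term $A$).** Choose $M$ so that $u=kM/(nL)$ satisfies
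$$\mathbb E[\rho\mathbf 1_{\{\rho>M\}}]\le u\le\mathbb E[\rho\mathbf 1_{\{\rho\ge M\}}].$$
Then $u\le1$ and $M\le n$. Let $h(\rho)$ equal $1$ above $M$ and $0$ below $M$, with $h(M)$ chosen so that $\mathbb E[\rho h]=u$. Define
$$A'=\mathbb E\big[\rho h\log\big(e\min(\rho/M,k)\big)\big]\in[u,uL].$$
The event $\{\rho>Mk\}$ has probability at most $u/(Mk)\le1/n$. Its mass $t=\mathbb E[\rho\mathbf 1_{\{\rho>Mk\}}]$ satisfies $t\le u\le Mk/n$. By (3),
$$A\le J(M)\le A'+t\log_+\frac n{Mk}\le A'+B.$$

Also $\mathbb Eh^2\le u/M=k/(nL)$, so $u\le\|\rho\|_{(nL/k)}$. For bounded $k$, this gives $A'\lesssim B$. By Part 1, it now suffices to prove $\mathcal R(\mathcal H)\gtrsim A'$ when $k\ge k_0$ and $B\le c_1A'$, for universal constants $k_0$ and $c_1$ of our choice.

**Part 3 (Two indistinguishable priors).** For $0\le j\le\lfloor\frac12\log k\rfloor$, let $r_j=e^j$. Let class $C_j$ contain the ratios in $[Mr_j,eMr_j)$, with the last class extended to infinity. There are at most $L$ classes. With $u_j=\mathbb E[\rho h\mathbf 1_{C_j}]$,
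$$\mathbb E[h\mathbf 1_{C_j}]\le\frac{u_j}{Mr_j},\qquad\sum_ju_j(1+j)\asymp A'.\tag{7}$$
Discard the classes with $u_j<uk^{-1/4}$. They contribute at most $uL^2k^{-1/4}$ to the sum, so (7) remains true for large $k$.

Put $\tau=u/k=M/(nL)$. Each remaining class has $\tau r_j/u_j\le k^{-1/4}$. Assign it $k_j=\lfloor u_j/(2\tau)\rfloor\asymp u_j/\tau$ active returns. This uses at most $k/2$ returns in total.

Fix a small constant $\zeta>0$. For an active return $x$ of class $j$, draw a copy $U$ of $U^i$ under prior $i$. Set
$$P_x=\zeta\tau(1+r_jU^2)\ \text{ with probability }\frac1{1+r_jU^2},\qquad P_x=0\ \text{ otherwise}.$$
This change of measure is borrowed from [8]. Let $f_x=P_xh\mathbf 1_{C_j}/u_j$, so that $p_x=P_x$.

We have $\mathbb EP_x=\zeta\tau$ and $\mathbb EP_x^2\lesssim\zeta^2\tau^2r_j$. Hence $\bar f\le\zeta/2$ is the same under both priors. The sum of $P_x/u_j$ over class $j$ has variance $O(\zeta^2\tau r_j/u_j)$. By Chebyshev's inequality and (7),
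$$\Pr(\sup f>1)\lesssim Lk^{-1/4},\qquad n\!\int\!\operatorname{Var}(f)\,\mathrm dQ\lesssim\sum_j\frac{\zeta^2n\tau}M\le\zeta^2.$$

Given the number of points observed at $x$, the law of their ratios does not depend on $P_x$. When $P_x>0$, that number is Poisson with mean $\lambda_0(1+r_jU^2)$, where $\lambda_0\le20\zeta/(Lr_j)$ by (7).

For a set $E$ of integers, let $\phi(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\in E)$. This function is entire, with $|\phi'(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}$. The mixture probability of $E$ is $\phi(0)+\mathbb EF(U)$, where
$$F(z)=\lambda_0\int_0^1\phi'\big(s\lambda_0(1+r_jz^2)\big)\,\mathrm ds.$$
Since $|z^2|-\operatorname{Re}z^2=2(\operatorname{Im}z)^2$, Lemma 2(c) applies with $\alpha=40\zeta/L$. It gives $d_x\lesssim k^{-2}$ for small $\zeta$.

Fix $\zeta$ small enough. The first three conditions of Lemma 3 then hold for large $k$.

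**Part 4 (Separation of the entropies).** Let $S=\sum_xP_x$, and let the sink contain $k'$ returns. When $\sup f\le1$,
$$\mathcal H(p)=-\sum_xP_x\log\frac{P_x}{\zeta\tau}+\chi(S),\qquad\chi(S)=S\log\frac1{\zeta\tau}+(1-S)\log\frac{k'}{1-S}.$$
The first term has mean $-\zeta\tau\sum_jk_j\mathbb E\log(1+r_jU^2)$. Let $\psi_i$ be this mean under prior $i$, plus $\chi(\mathbb ES)$. Since $\mathbb ES$ is the same under both priors, Lemma 2(b) and (7) give $\Gamma\gtrsim A'$.

Let $v^2=\tau\sum_ju_jr_j\le u^2k^{-1/2}$. The first term has variance $O(v^2L^2)$, and $S$ has variance $O(v^2)$. On $[0,1/2]$, we have $|\chi'|\lesssim L+\log(e/u)$. So for large $k$, with probability at least $1-c_0$,
$$|\mathcal H(p)-\psi_i|\lesssim vL+v\log(e/u).\tag{8}$$

To bound the last term, consider the problem in which a return $x_1$ has conditional probability $h(\rho)$, so that $p_{x_1}=u$. Let $h'=\tau r_j/v$ on $\{\rho\in C_j,\ G=x_1\}$ for each remaining class, and let $h'=0$ elsewhere. Then $h'\le1$, because $v^2\ge\tau u_jr_j\ge(\tau r_j)^2$. By (7), $n\mathbb Eh'^2\le n\tau/M\le1$. Since $\mathbb E[\rho h']=v$, it follows that $v\log(e/u)\le B$.

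The right side of (8) is therefore at most $(Lk^{-1/4}+c_1)A'$. For small $c_1$ and large $k_0$, the last condition of Lemma 3 holds, and $\mathcal R(\mathcal H)\gtrsim A'$. $\square$

### A.5 Proof of Theorem 3

**Part 1 (A good threshold).** Let $b(M)=\mathbb E(\rho-M)_+$, and let $M_0$ solve $b(M_0)=kM_0/(nL)$. We claim that $J(M_0)\le4A$.

We always have $b(M)\le eJ(M)$, since $b(M)\le K(M)$ when $M\le n/e$, and $J(M)\ge1/e$ otherwise. For $M\le M_0$, this gives $J(M_0)\le b(M)+K(M)\le4J(M)$. For $M\ge M_0$,
$$K(M_0)-K(M)\le\mathbb E\Big[\rho\log_+\frac{\rho\wedge M}{M_0}\Big]\le\frac M{M_0}b(M_0)=\frac{kM}{nL},$$
so $J(M_0)\le2J(M)$. This proves the claim.

**Part 2 (Estimating the threshold).** On each of $40$ blocks of $n$ trajectories, solve
$$1+\frac1n-\frac1n\sum_i(\rho_i\wedge M)=\frac{kM}{nL},$$
and let $\hat M$ be the largest solution.

Feige's inequality [12] states that independent nonnegative variables with means at most $1$ satisfy $\Pr(\sum_iX_i<\mathbb E\sum_iX_i+1)\ge1/13$. Apply it to $\rho_i\wedge M_0$. Each block's solution is at least $M_0$ with probability at least $1/13$, so $\Pr(\hat M<M_0)\le(12/13)^{40}<0.05$.

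The left side of the equation is nonincreasing in $M$. Comparing with its value at $M_0$ gives
$$\mathbb E\frac{k\hat M}{nL}\le b(M_0)+\frac1n+80\|\rho\|_{(n)}\lesssim A+B.$$
When $\hat M\ge M_0$, we have $J(\hat M)\le k\hat M/(nL)+4A$. Compute $\hat{\mathcal H}_{\hat M}$ on a fresh block. By Theorem 1 and Markov's inequality, its error is $O(A+B)$ with probability at least $0.9$. The median of $O(\log(1/\delta))$ independent repetitions has the stated guarantee. $\square$

### A.6 Proof of Theorem 4

Fourier approximation of the absolute value goes back to [13], and analytic continuation of generating functions is used in [14].

**Part 1 (Truncation).** Let $s=nL/k$. Write $\rho=Z_1+Z_2$ with $\sqrt{\mathbb EZ_1^2/s}+\mathbb E|Z_2|\le2\epsilon$. Since $M=s\epsilon$,
$$\mathbb E(\rho-M)_+\le\mathbb E|Z_2|+\frac{\mathbb EZ_1^2}{4M}\le3\epsilon,\qquad\mathbb E(\rho\wedge M)^2\le2\mathbb EZ_1^2+2M\mathbb E|Z_2|\le12s\epsilon^2.$$
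The Poisson draw exceeds $n$ with probability at most $2/n\le2\epsilon$, so we may again assume an unlimited sample.

The weights at return $x$ form a Poisson process with some intensity $\mu_x$, independently across $x$. Let $a_x=\int w\,\mathrm d\mu_x$ and $v_x=\int w^2\,\mathrm d\mu_x$. Then $|D_q(a)-D_q(p)|\le3\epsilon$ and $\sum_xv_x\le24L\epsilon^2/k$.

**Part 2 (Analytic continuation).** Fix $t\in(t_1,\Omega)$. For $w>0$, the factor in the definition of $Y_{x,t}$ is
$$\phi_z(w)=1+\frac{\mathrm itw}{1-\mathrm iztw}=1-\frac1{z+\mathrm i/(tw)}.$$
For every $w$, it has modulus one when $\operatorname{Re}z=1/2$, and real part at most one when $\operatorname{Re}z>0$. The first property gives $|Y_{x,t}|\le e^{L/4}$. The second shows that
$$\Phi(z)=\mathbb E\prod_{i:G_i=x}\phi_z(w_i)=\exp\int(\phi_z-1)\,\mathrm d\mu_x$$
is analytic and bounded by one on $\operatorname{Re}z>0$.

Write $\theta=\theta_t$. Integrating $\Phi(z)e^{L(z-\theta)/2}$ against $\varpi_t$ gives $\Phi(\theta)$. The right edge of the strip contributes $\mathbb EY_{x,t}$. The left edge contributes at most $e^{-L\theta/4}=(t/\Omega)^2$ in modulus.

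Finally, $|\phi_\theta(w)-1-\mathrm itw|\le\theta t^2w^2$, and the exponential is $1$-Lipschitz on the left half-plane. Hence
$$|\mathbb EY_{x,t}-e^{\mathrm ita_x}|\le\theta_tt^2v_x+(t/\Omega)^2.$$

**Part 3 (Bias and variance).** For $t\le t_1$, Taylor's theorem gives $|\mathbb EY_{x,t}-e^{\mathrm ita_x}|\le t^2v_x/2$. We also have $\int_0^\Omega\theta_t\,\mathrm dt=8\Omega/L$ and $t_1\le16\Omega/L$. By the first identity in (6), the unclipped estimator satisfies
$$|\mathbb E\hat D-D_q(a)|\lesssim\frac k\Omega+\frac\Omega L\sum_xv_x\lesssim\epsilon.$$

The sine integral is bounded, so the integral over $[0,t_1]$ is an $O(1)$-Lipschitz function of $\hat a_x$. Its variance is thus $O(v_x)$. The integral over $[t_1,\Omega]$ has modulus at most $2e^{5L/16}/\Omega$. By independence,
$$\operatorname{Var}\hat D\lesssim\sum_xv_x+\frac{ke^{5L/8}}{\Omega^2}\lesssim\epsilon^2.$$
This proves the upper bound.

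**Part 4 (Lower bound).** Take $h(\rho)\in[0,1]$ with $s\mathbb Eh^2\le1$ and $\eta:=\mathbb E[\rho h]\ge\frac12\|\rho\|_{(s)}$. Use $\lfloor k/2\rfloor$ active returns with
$$f_x=(1+\zeta U_xh)^2/k,$$
where the $U_x$ are independent copies of $U^i$ under prior $i$, and $\zeta$ is a small constant.

Then $\bar f\le3/4$ is the same under both priors. Also $|f-\bar f|\le hW$ for a random variable $W$ with $\mathbb EW^2\lesssim1/k$. The first two quantities in Lemma 3 are therefore $O(1/k)$ and $O(1/L)$.

Let $\lambda_z=20n(1+\zeta zh)^2/k$. For real $z$, the probability of an event $E$ under the Poisson process with intensity $\lambda_z\,\mathrm dQ$ is
$$F(z)=e^{-\int\lambda_z\mathrm dQ}\sum_{l\ge0}\frac1{l!}\int\mathbf 1_E\prod_{j=1}^l\lambda_z(\rho_j)\,\mathrm dQ^l.$$
This formula defines an entire function, and
$$|F(z)|\le\exp\int(|\lambda_z|-\operatorname{Re}\lambda_z)\,\mathrm dQ\le\exp\big(40\zeta^2(\operatorname{Im}z)^2/L\big).$$
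Lemma 2(c) gives $d_x\lesssim k^{-2}$ for small $\zeta$.

For active $x$, let $y_x=(2\zeta\eta U_x+\zeta^2\eta'U_x^2)/k$, where $\eta'=\mathbb E[\rho h^2]\le\eta$. When $\sup f\le1$, we have $p_x-1/k=y_x$ and
$$D_q(p)=\sum_x|y_x|+\Big|\sum_xy_x\Big|.$$
Both $\sum_x|y_x|$ and $\sum_xy_x$ have variance $O(\eta^2/k)$. The latter has the same mean under both priors. By Lemma 2(a), the means of the former differ by $\gtrsim\eta$ once $\zeta$ is fixed small enough. Lemma 3 gives $\mathcal R(D_q)\gtrsim\eta$ for large $k$.

For bounded $k$, we have $\|\rho\|_{(s)}\asymp\|\rho\|_{(n)}$. Take $h(\rho)\in[0,1]$ with $n\mathbb Eh^2\le1$. Compare a uniform $G$ independent of $\rho$ with the problem in which two returns instead have conditional probabilities $(1\pm h/2)/k$. The $\chi^2$ divergence is at most $1/(4n)$, and the values of $D_q$ differ by $\mathbb E[\rho h]/k$. Le Cam's bound completes the proof. $\square$

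### A.7 Proof of Theorem 5

**Part 1 (Upper bounds).** We have $K(M)\le V/M$ and $\|\rho\|_{(s)}\le\sqrt{V/s}$. For entropy, apply Theorem 1 with $M=\sqrt{VnL/k}$, and use (2) and $L\lesssim\sqrt{k/L}$. For the distance, apply Theorem 4 with $\epsilon=\sqrt{Vk/(nL)}$.

**Part 2 (Lower bounds).** For $s\ge V$, let $Q_s$ put probability $1/(2s)$ on the ratio $\sqrt{Vs}$. Put the remaining probability on the single value that makes the mean one. That value is at most one, so $\mathbb E\rho^2\le V/2+1\le V$. The large ratio carries mass $t=\frac12\sqrt{V/s}$ under $\pi$.

With $s=n$, (3) gives $B\gtrsim\sqrt{V/n}\,\log(en/V)$.

With $s=nL/k$, (1) gives $\|\rho\|_{(s)}\ge t$. Moreover, $J(M)\ge2t/e$ when $M\ge\sqrt{Vs}/e$, and $K(M)\ge t$ otherwise, because $\sqrt{Vs}\le n$. Hence $A\gtrsim t$. Theorems 2 and 4 now give both lower bounds.

**Part 3 (The plug-in estimator).** Use $Q_s$ with $s=n/k$. Given the large ratio, let $G$ be uniform on $k-1$ returns. Otherwise, let $G$ be the remaining return.

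Each of the first $k-1$ returns has a count $N$ with mean $\lambda=k/(2(k-1))\le3/4$, and $\hat p_x=p_xN/\lambda$. Since $N\log N\ge0$,
$$\mathbb E\big[\hat p_x\log(\hat p_x/p_x)\big]\ge p_x\log(1/\lambda).$$
For the remaining return, this expectation is nonnegative by Jensen's inequality. Summing over returns gives
$$\mathcal H(p)-\mathbb E\mathcal H(\hat p)\ge t\log(4/3)\gtrsim\sqrt{Vk/n}.\qquad\square$$
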